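# On minimaxity of Follow the Leader with dependent experts: exact solutions from finite projective geometries

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study prediction with expert advice when the loss vectors are drawn i.i.d. from an arbitrary distribution on $[0,1]^K$, so that the experts may be dependent. Finding a minimax strategy in this setting is an open problem of Kotłowski. We solve it for the expected regret, at every horizon $T\ge2$, for infinitely many $K$. Let the integer $q$ be sufficiently large in terms of $T$, and let $K=1+q+\dots+q^T$. We prove that the minimax expected regret is at most $Tq^T/K$, with equality if and only if a projective geometry of dimension $T$ and order $q$ exists. In that case binarized Follow the Leader (FL) is exactly minimax. Its worst-case distributions are precisely those which give loss zero to a uniformly random hyperplane and loss one to the other experts. Thus for $T\ge3$ equality holds exactly when $q$ is a prime power, while for $T=2$ the minimax value decides the existence of projective planes of all large orders. We also show that some relation between $K$ and $T$ is necessary. If $T\to\infty$ and $(\ln K)/T$ tends to a positive constant, FL misses the minimax value by a constant factor, which can exceed $1.37$.

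**Keywords:** Online learning, Prediction with expert advice, Follow the Leader, Minimax algorithm, Dependent experts, Finite projective geometries

## 1. Introduction

Prediction with expert advice [2,3] is a repeated game. In each of $T$ trials a learner spreads its weight over $K$ experts and then observes their losses. It is judged by its *regret*, the amount by which its total loss exceeds that of the best expert. The order of the optimal regret is well understood. Strategies which are exactly *minimax*, however, are known only in special cases, such as a few experts or a fixed loss budget [4,5].

Kotłowski [1] asked for exact solutions when the adversary is stochastic. He showed that if the losses are independent across trials and across experts, each expert having a fixed distribution on $[0,1]$, then Follow the Leader (FL) run on randomly binarized losses is minimax. He left open the case in which the loss vectors are i.i.d. but their coordinates are dependent, and reported numerical evidence that FL is not minimax there for $K=T=3$. He also asked whether this case can be reduced to independent or multinomial losses, and whether FL is ever minimax when the cumulative losses are not a sufficient statistic.

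In this paper, we solve the dependent problem for the expected regret at every horizon $T\ge2$, for infinitely many $K$. Let $q$ be an integer, sufficiently large in terms of $T$, and let $K=1+q+\dots+q^T$. We show that binarized FL has expected regret at most $Tq^T/K$ under every distribution on $[0,1]^K$. The bound is attained only if the experts are the points of a projective geometry of dimension $T$ and order $q$, and the experts with zero loss form a uniformly random hyperplane. Against such a distribution no strategy does better. Hence binarized FL is exactly minimax whenever $q$ is a large prime power.

For these $K$, the result also answers the other two questions. FL is minimax although the cumulative losses are not sufficient, and the game is strictly harder than its independent and multinomial versions. The result further reveals an obstacle to a general solution. Knowing the minimax value for $T=2$ and all $K$ would settle, for every large $q$, whether a projective plane of order $q$ exists.

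We then show that FL does not solve the general problem even approximately. When $T\to\infty$ and $\ln K$ is proportional to $T$, its worst-case expected regret exceeds the minimax value by a constant factor. In this regime Hedge [6], although designed for arbitrary sequences, has a better worst case than FL on i.i.d. data.

Our exact result has clear limits. It concerns the expected regret, and not the pseudo-regret or the excess risk, which are also treated in [1]. The threshold on $q$ is not made explicit. The experts are so numerous that the regret is close to $T$. The leading term $TK^{-1/T}$ of the difference is elementary (Lemma 4), and the work lies in finding the difference exactly.

The optimality of FL for independent experts belongs to a line of work going back to Bahadur and Goodman [7], and a version of it also appears in [8]. Those arguments rest on permutation symmetry. The closest relatives of our result are in extremal set theory. Projective planes are extremal for fractional matchings of intersecting families [9,10], and Frankl and Füredi [11] showed that projective spaces are extremal among multiply intersecting families of small maximum degree. Our distributions need not be intersecting, their sets may have any sizes, and the quantity to be bounded is a sum of ratios of successive intersection sizes. We use positive semidefinite kernels on subsets, an idea familiar from Fisher's inequality and from Delsarte's method [12]. We know of no earlier exact solution of the dependent problem for large $K$ and arbitrary $T$.

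Section 2 describes the game. Section 3 treats binary losses, and Section 4 passes to losses in $[0,1]$. Section 5 gives the negative result, and Section 6 lists open problems. The main technical lemma is proved in Appendix A.

## 2. Problem setting

### 2.1. Dependent experts in the stochastic setting

The loss vectors $\boldsymbol\ell_1,\dots,\boldsymbol\ell_T$ are drawn i.i.d. from a distribution $P$ on $[0,1]^K$. A strategy $\boldsymbol\omega$ chooses in trial $t$ a probability vector $\boldsymbol w_t$ on $[K]=\{1,\dots,K\}$, as a function of $\boldsymbol\ell_1,\dots,\boldsymbol\ell_{t-1}$. With $L_{t,k}=\sum_{s\le t}\ell_{s,k}$, the *expected regret* and its minimax value are

$$R(\boldsymbol\omega,P)=\mathbb E\Big[\sum_{t=1}^T\boldsymbol w_t\cdot\boldsymbol\ell_t-\min_kL_{T,k}\Big],\qquad R^*(K,T)=\inf_{\boldsymbol\omega}\sup_PR(\boldsymbol\omega,P).$$

The supremum is over all distributions on $[0,1]^K$. A strategy attaining the infimum is *minimax*.

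### 2.2. Follow the Leader strategy and binarization

The FL strategy $\boldsymbol\omega^{\rm fl}$ plays the uniform distribution on $\operatorname{argmin}_kL_{t-1,k}$. To *binarize* the losses [1,13], replace each $\ell_{t,k}$ by a Bernoulli variable with mean $\ell_{t,k}$, using independent randomness. The strategy $\boldsymbol\omega^{\rm bfl}$ plays the weights of FL on the binarized losses, averaged over this randomness. On binary losses the two strategies coincide.

Let $P^{\rm bin}$ be the law of a binarized loss vector. The following is Lemma 9 of [1], whose proof does not need independent experts.

**Lemma 1.** *For every $P$ on $[0,1]^K$, $R(\boldsymbol\omega^{\rm bfl},P)\le R(\boldsymbol\omega^{\rm fl},P^{\rm bin})$.*

**Proof.** In each trial the two sides have the same expected weights and the same expected losses, and the weights are independent of the current losses. So the learner's expected loss is the same. By Jensen's inequality, binarization cannot increase $\mathbb E\min_kL_{T,k}$. □

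### 2.3. Projective geometries

For an integer $q\ge2$, put $n_j=1+q+\dots+q^j$, so that $n_j=qn_{j-1}+1$.

A *projective geometry of dimension $T$ and order $q$* is any projective plane of order $q$ if $T=2$. For $T\ge3$ it is the $T$-dimensional projective space over a field with $q$ elements; by the Veblen–Young and Wedderburn theorems there are no others [14]. Such a geometry has $n_T$ points and $n_T$ hyperplanes. Each hyperplane has $n_{T-1}$ points, each point lies on $n_{T-1}$ hyperplanes, and any $T$ hyperplanes have a common point.

Let $K=n_T$, and identify the experts with the points of a geometry. The corresponding *hyperplane distribution* draws a hyperplane uniformly at random, gives loss $0$ to its points, and gives loss $1$ to the others.

**Lemma 2.** *If $P$ is a hyperplane distribution, then $R(\boldsymbol\omega,P)=Tq^T/K$ for every strategy $\boldsymbol\omega$.*

**Proof.** Every expert has expected loss $1-n_{T-1}/K=q^T/K$ per trial, and hence so does the learner. A point common to the $T$ hyperplanes has total loss zero. □

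## 3. Binary losses

The main result says that, for large $q$, nothing is worse for FL than a hyperplane distribution.

**Theorem 3.** *For every $T\ge2$ there is $q_0(T)$ such that the following holds for all integers $q\ge q_0(T)$ and $K=1+q+\dots+q^T$. For every distribution $P$ on $\{0,1\}^K$,*

$$R(\boldsymbol\omega^{\rm fl},P)\le\frac{Tq^T}{K},$$

*with equality if and only if $P$ is the hyperplane distribution of a projective geometry of dimension $T$ and order $q$.*

We identify a binary loss vector with its set $A$ of zero-loss experts, and write $A\sim P$. For $V\subseteq[K]$ let $\mu(V)=\mathbb E|V\cap A|/|V|$, with $\mu(\emptyset)=0$. Define $G_0(V)=0$, $W_0(V)=\mathbf 1\{V=\emptyset\}$, and

$$G_j(V)=\mu(V)+\mathbb E\,G_{j-1}(V\cap A),\qquad W_j(V)=\mu(V)+\mathbb E\,W_{j-1}(V\cap A).$$

Thus $G_j(V)$ is the expected gain, over $j$ trials, from following those experts of $V$ which have not yet suffered a loss. The quantity $W_j(V)\ge G_j(V)$ adds the probability that none of them survives.

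**Lemma 4.** *We have $R(\boldsymbol\omega^{\rm fl},P)\le T-W_T([K])$. Moreover, $W_j(V)\ge\min\{1,j|V|^{-1/j}\}$ for $j\ge1$ and $V\neq\emptyset$.*

**Proof.** Let $V_0=[K]$ and $V_t=V_{t-1}\cap A_t$. If $V_{t-1}\ne\emptyset$, it is the set of leaders, and FL loses $1-|V_t|/|V_{t-1}|$ in trial $t$. Otherwise FL loses at most $1$. Since $\min_kL_{T,k}\ge\mathbf 1\{V_T=\emptyset\}$, the first claim follows.

For the second, start from $V_0=V$. If $V_j\ne\emptyset$, the $j$ ratios $|V_t|/|V_{t-1}|$ have product at least $1/|V|$, so their sum is at least $j|V|^{-1/j}$. If $V_j=\emptyset$, the indicator contributes $1$. □

The second bound holds sequence by sequence, and therefore cannot be sharp here. An i.i.d. adversary cannot avoid occasional trials in which many of the survivors survive again, and these help the learner. To account for them, for integers $0\le b\le v$, $v\ge2$, and $r=b/v$, let

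$$\chi(v,b)=\frac q{q-1}\Big[\Big(r-\frac1q\Big)^2-\frac{r(1-r)}{v-1}\Big]=\frac q{q-1}\Big[\frac{b(b-1)}{v(v-1)}-\frac{2r}q+\frac1{q^2}\Big].\tag{1}$$

Expanding both sides verifies the identity

$$r-\frac1q-\chi(v,b)=\frac{1-r}{q-1}\Big(\frac{qb}{v-1}-1\Big).\tag{2}$$

Its zeros, $b=v$ and $b=(v-1)/q$, are the two sizes in which a hyperplane can meet a subspace with $v$ points. Put

$$m(V)=\mu(V)-\frac1q,\qquad\tau(V)=\mathbb E\,\chi(|V|,|V\cap A|).$$

The idea of the proof is that, since successive trials are i.i.d., neither $m$ nor $\tau$ can decrease much on average when $V$ is replaced by $V\cap A$.

Call $V$ *$j$-regular* if $x=\ln(|V|/n_j)$ lies in $[-1,1]$. Set

$$\kappa_j=q^{-2}(\ln q)^{3-2j},\qquad\sigma=1+\frac1{Tq}.$$

For a real parameter $\theta$, put $\beta=(1-j/T+\theta)/q$, and define the *slack*

$$S_j^\theta(V)=W_j(V)-\frac jq-\beta\,m(V)-(j-\beta)\min\{\tau(V),\kappa_j\}+\frac{\sigma x}q.\tag{3}$$

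The following lemma, proved in Appendix A, shows that the slack is nonnegative. Part (b) and the freedom in $\theta$ are needed only to carry the induction.

**Lemma 5.** *Fix $T\ge2$. There are constants $\epsilon_j\in(0,\frac1{50T}]$ and $C_j$, depending only on $T$, with the following property for all sufficiently large integers $q$. Let $P$ be any distribution on $\{0,1\}^K$, let $1\le j\le T$, let $V$ be $j$-regular, let $|\theta|\le\epsilon_j$, and write $S=S_j^\theta(V)$. Then:*

*(a) $S\ge\epsilon_j\,(x^2/q+|x|/q^2)$.*

*(b) For $0\le i<j$ and $V'\subseteq V$,*
$$G_i(V')\ge i\mu(V)-C_j\Big(\frac{|V\setminus V'|}{q|V|}+q^{3/2}S\Big).$$

*(c) If $\theta=0$ and $S=0$, then $|V|=n_j$, and almost surely either $A\supseteq V$ or $|V\cap A|=n_{j-1}$. If also $j\ge2$, the latter event has positive probability. Conditionally on it, $S_{j-1}^0(V\cap A)=0$, and all points of $V$ are equally likely to belong to $A$.*

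**Proof of Theorem 3.** Take $j=T$, $V=[K]$ and $\theta=0$ in (3). Then $x=\beta=0$, so

$$W_T([K])=\frac Tq+T\min\{\tau([K]),\kappa_T\}+S_T^0([K]).$$

By (1), $\chi(K,b)$ is a strictly convex quadratic in $b$ with minimum at $n_{T-1}+\frac12$. Over the integers it is minimized exactly at $n_{T-1}$ and $n_{T-1}+1$. By (2), the minimum equals $n_{T-1}/K-1/q=-1/(qK)$. Lemma 5(a) now gives $W_T([K])\ge Tn_{T-1}/K$, and Lemma 4 gives the inequality. Hyperplane distributions attain it by Lemma 2.

Conversely, suppose equality holds. Then $S_T^0([K])=0$, and every set in the support of $P$ has at most $n_{T-1}+1<K$ points. Call these sets *blocks*. Call $[K]$ a $T$-flat. For $j\ge1$, the *children* of a $j$-flat $V$ are the sets $V\cap A\ne V$ with $A$ a block, and these are the $(j-1)$-flats. By Lemma 5(c), every $j$-flat has $n_j$ points.

Let $V$ be a $j$-flat with $j\ge2$, and let $\pi$ be the law of $V\cap A$ given $A\not\supseteq V$. Two distinct children of $V$ meet in a child of each, hence in $n_{j-2}$ points. By Lemma 5(c), $\pi$ covers each point of $V$ with probability $n_{j-1}/n_j$. Summing this over the points of a child $F$ gives

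$$\frac{n_{j-1}^2}{n_j}=n_{j-2}+\pi(F)\,(n_{j-1}-n_{j-2}).$$

Since $n_{j-1}^2-n_jn_{j-2}=n_{j-1}-n_{j-2}=q^{j-1}$, we get $\pi(F)=1/n_j$. So $V$ has exactly $n_j$ children.

Ryser's theorem [15] states that if $v$ subsets of size $k$ of a $v$-set pairwise meet in $\lambda$ points, with $0<\lambda<k<v$, then they form a symmetric design: each point lies in $k$ of them and each pair of points in $\lambda$. Thus every pair of points of $V$ lies in some child. Taking $j=T$, we also see that $P$ is uniform on a symmetric design with parameters $(n_T,n_{T-1},n_{T-2})$. For $T=2$ this is a projective plane of order $q$.

Let $T\ge3$. The *line* through two points of a design is the intersection of all blocks containing both. Descending through children, we find that any two points lie in a $1$-flat. This flat is an intersection of blocks, and every block either contains it or meets it in exactly one point. It is therefore the line through the two points. Hence every line has $q+1$ points and meets every block.

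The Dembowski–Wagner theorem [16] states that a symmetric design with $\lambda>1$ and $k<v-1$, in which every line meets every block, is the design of points and hyperplanes of a projective space. Here that space has order $q$ and dimension $T$. □

## 4. Losses in a bounded interval

Binarization turns Theorem 3 into a statement about the full game.

**Corollary 6.** *Let $T\ge2$, let $q\ge q_0(T)$ be an integer, and let $K=1+q+\dots+q^T$.*

*(i) If a projective geometry of dimension $T$ and order $q$ exists, then*
$$\sup_PR(\boldsymbol\omega^{\rm bfl},P)=R^*(K,T)=\frac{Tq^T}K.$$
*The supremum, taken over all distributions on $[0,1]^K$, is attained exactly at the hyperplane distributions.*

*(ii) Otherwise $R^*(K,T)<Tq^T/K$.*

**Proof.** The values in (i) follow from Lemmas 1 and 2 and Theorem 3. If $P$ attains the supremum, then $P^{\rm bin}$ is a hyperplane distribution, so the number of zeros after binarization is almost surely constant. This forces $P$ to be binary, and so $P=P^{\rm bin}$.

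For (ii), $R(\boldsymbol\omega^{\rm fl},\cdot)$ is continuous on the compact set of distributions on $\{0,1\}^K$. By Theorem 3 its maximum is below $Tq^T/K$, and Lemma 1 finishes the proof. □

In case (i), FL is minimax over all distributions on $\{0,1\}^K$. In that model the cumulative losses cease to be sufficient as soon as two vectors have been observed.

Moreover, the independent binary distributions and the multinomial distributions of [1] form compact families which contain no hyperplane distribution. In case (i) their minimax values are therefore strictly below $R^*(K,T)$. So no reduction can transfer the minimax guarantees of those games to the dependent game with the same $K$ and $T$.

## 5. FL is not minimax when $\ln K$ is proportional to $T$

The next result shows that $q_0(T)$ must tend to infinity with $T$. Over a long horizon, dependence lets the adversary give poor experts a small head start at almost no cost.

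**Theorem 7.** *Let $T\to\infty$ and $(\ln K)/T\to\alpha\in(0,\infty)$. Then*

$$\liminf\ \frac{\sup_{P\text{ on }\{0,1\}^K}R(\boldsymbol\omega^{\rm fl},P)}{R^*(K,T)}>1.$$

*For $\alpha=1/3$, the left-hand side exceeds $1.37$.*

**Proof.** Put $\phi(\lambda,g)=(\alpha+\ln(1-g+ge^\lambda))/\lambda$ and $u(g)=\inf_{\lambda>0}\phi(\lambda,g)$.

Consider Hedge with learning rate $\lambda$, and let its total loss be $T(1-\bar g)$. The usual potential argument [3,6] gives

$$\lambda(T-\min_kL_{T,k})\le\ln K+T\ln(1-\bar g+\bar ge^\lambda).$$

The function $\phi$ is concave in $g$ and convex in $1/\lambda$. By the minimax theorem,

$$\limsup\frac{R^*(K,T)}T\le\inf_{\lambda>0}\max_{g\in[0,1]}\big(\phi(\lambda,g)-g\big)=\max_{g\in[0,1]}\big(u(g)-g\big).\tag{4}$$

The maximum is attained at some $g>0$, because $u(0)=0$ and $u(g)>g$ on $(0,1)$.

For the lower bound, fix $g\in(0,1]$, $\alpha'\in(0,\alpha)$, $\epsilon\in(0,1)$ and a positive integer $n$. Split the experts into $n+1$ groups, each of size at least $M=\lfloor K/(n+1)\rfloor$. In every trial, each expert of group $i$ *succeeds* independently with probability $\pi_i$, where

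$$\pi_i=\min\{g,e^{-\alpha'n/i}\}\quad(i\le n),\qquad\pi_{n+1}=g.$$

Independently, draw $J_t$, equal to each of $1,\dots,n$ with probability $\epsilon/n$, and to $n+1$ otherwise. An expert of group $i$ has loss $0$ if it succeeds and $i\le J_t$. Otherwise it has loss $1$.

Consider a trial $t\le iT/n$ with $i\le n$. With probability at least $1-\exp(-M\pi_i^{t-1})$, some expert of group $i$ has succeeded in all earlier trials. If in addition $J_s=i$ for some $s<t$, this expert is strictly ahead of all experts in later groups. Then every leader has expected loss at least $1-\pi_i$. When $\pi_i<g$, we have $M\pi_i^{t-1}\ge Me^{-\alpha'T}\to\infty$. When $\pi_i=g$, every expert has expected loss at least $1-\pi_i$ anyway. In both cases FL has expected loss at least

$$1-\pi_i-(1-\epsilon/n)^{t-1}-o(1).$$

By Cramér's theorem, for each $u'<u(g)$, with probability tending to one some expert of group $n+1$ succeeds at least $u'T$ times. Hence $\mathbb E\min_kL_{T,k}\le(1-u(g)+\epsilon+o(1))T$. Sum over the trials, and then let $n\to\infty$, $\epsilon\to0$ and $\alpha'\to\alpha$. This gives

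$$\liminf\frac1T\sup_{P\text{ on }\{0,1\}^K}R(\boldsymbol\omega^{\rm fl},P)\ge u(g)-\int_0^1\min\{g,e^{-\alpha/s}\}\,ds.\tag{5}$$

The integral is strictly smaller than $g$, so (4) and (5) prove the first claim.

For $\alpha=1/3$ and $g=1$, the right-hand side of (5) is $1-\int_0^1e^{-1/(3s)}ds>0.5597$. On the other hand, $R^*(K,T)\le\sqrt{(T\ln K)/2}$ by [3], and $\sqrt{1/6}<0.4083$. □

## 6. Conclusions and open problems

For every horizon $T\ge2$, we found the minimax expected regret against arbitrarily dependent stochastic experts when $K$ is the number of points of a $T$-dimensional projective geometry of sufficiently large order. Binarized FL is then minimax, and its worst cases are exactly these geometries. For large $T$ with $\ln K$ proportional to $T$, on the other hand, FL loses a constant factor.

**Open problems.** The dependent problem remains open for other $K$, and we have not addressed the pseudo-regret or the excess risk. By Corollary 6, a formula for the minimax *value* would decide the existence of projective planes of large order. A simple minimax *strategy* may nevertheless exist: is binarized FL minimax for each fixed $T$ and all sufficiently large $K$? It would also be useful to know how fast $q_0(T)$ must grow.

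## Appendix A. Proof of Lemma 5

We fix $T$ and use induction on $j$. The letters $c,C$ denote positive constants which depend only on $T$ and may change from line to line. The symbols $O(\cdot)$ and $o(\cdot)$ refer to $q\to\infty$, uniformly in $P$, $V$ and $\theta$. We write $\mathbb E[X;\mathcal E]$ for $\mathbb E[X\mathbf 1_{\mathcal E}]$. Minimizing $(r-1/q)^2-r/(v-1)$ over $r$ shows that

$$-\frac C{qv}\le\chi(v,b)\le2\Big(r-\frac1q\Big)^2\qquad\text{for }v\ge q/3.\tag{A.1}$$

### A.1. The case $j=1$

Let $\epsilon_1=1/(50T)$, $v=|V|=(q+1)e^x$ and $b=|V\cap A|$. Put

$$p_0=\Pr(b=0),\qquad\Omega=\mathbb E[(b-1)(v-b);b\ge1]\ge0,\qquad N=(q-2)v+2.$$

By (1), the identity $\mathbb E(b-1)(v-b)=\Omega-vp_0$ can be rewritten as

$$m(V)=\Big(1+\frac{v-q-1}N\Big)\tau(V)+\frac{(q-1)v}{qN}(e^{-x}-1)+\frac qN\Big(\frac\Omega v-p_0\Big).$$

Let $\bar\tau=\min\{\tau(V),\kappa_1\}$. The coefficient of $\tau(V)$ is $1+O(|x|/q)$, and $|\bar\tau|\le\kappa_1$ by (A.1). So the first term is at least $\bar\tau-o(|x|/q^2)$. We also have

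$$S=(1-\beta)(m(V)-\bar\tau)+p_0+\frac{\sigma x}q,\qquad(1-\beta)\frac{(q-1)v}N=\sigma-\frac\theta q+O(q^{-2}).$$

On $[-1,1]$ we have $e^{-x}-1+x\ge x^2/3$ and $|e^{-x}-1|\le2|x|$. Therefore

$$S\ge\frac{x^2}{3q}-\frac{(2\epsilon_1+o(1))|x|}{q^2}+\frac{p_0}2+\frac{q\,\Omega}{2Nv}.$$

Since $v$ and $q$ are integers, either $x=0$ or $|x|\ge1/(2q)$. Thus $x^2/3\ge x^2/6+|x|/(12q)$, which gives (a). If $S=0$, then $x=p_0=\Omega=0$, so $b\in\{1,v\}$, which is (c). Part (b) is trivial.

### A.2. Notation for the inductive step

Let $j\ge2$, let $V$ be $j$-regular, and write $v=|V|$ and $m=m(V)$. Put $\eta=\epsilon_{j-1}/2$, and assume $|\theta|\le\eta$. We apply the inductive hypothesis with

$$\theta'=\theta-\eta\operatorname{sgn}x,\qquad\beta'=\frac{1-(j-1)/T+\theta'}q,\qquad\gamma'=j-1-\beta',$$

where $\operatorname{sgn}0=0$. Note that $1/(2Tq)\le\beta'\le2/q$ and $1/2\le\gamma'\le T$.

From now on, $A$ and $B$ are the intersections with $V$ of two independent draws from $P$. Their sizes are $a$ and $b$. Put

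$$r=\frac av,\qquad y=\ln\frac a{n_{j-1}},\qquad z=y-x,\qquad\text{so that}\quad r=\frac{e^z}q\Big(1-\frac1{n_j}\Big).$$

The same quantities for $B$ carry the subscript $B$. When $A$ is $(j-1)$-regular, write

$$s=\frac{|A\cap B|}a,\qquad S(A)=S_{j-1}^{\theta'}(A)\ge0,\qquad\bar\tau(A)=\min\{\tau(A),\kappa_{j-1}\}.$$

There is $c_0\in(0,1]$, depending only on $T$, such that for $|x|\le1\le|y|$ and $u=y/(j-1)$,

$$e^z+(j-1)e^{-u}+x-j\ge2c_0(1+e^z+e^{-u}).\tag{A.2}$$

Indeed, the left-hand side equals $(e^z-1-z)+(j-1)(e^{-u}-1+u)>0$, and its ratio to $1+e^z+e^{-u}$ has positive limits as $y\to\pm\infty$. Fix $\delta=c_0/(16T)$.

We divide the subsets of $V$ into three classes, which are disjoint for large $q$.

- The *regular* class $\mathcal R$ consists of the sets with $|y|\le1$. A regular set is *good* ($\mathcal G$) if $|z|\le q^{-1/4}$ and $\tau(A)\le\kappa_{j-1}$, and *bad* ($\mathcal B$) otherwise.
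- The *large* class $\mathcal L$ consists of the sets with $r\ge\delta$, provided that $\Pr(r\ge\delta)\le\kappa_j\sqrt{\ln q}$. If this condition fails, $\mathcal L$ is empty.
- The class $\mathcal O$ consists of all *other* sets.

Write $p_{\mathcal E}=\Pr(A\in\mathcal E)$. By construction,

$$p_{\mathcal L}=o(q^{-2}),\qquad p_{\mathcal L}=o(\kappa_{j-1}),\qquad q^{-j}=o(\kappa_{j-1}).$$

With $\mathbf 1_A$ the indicator vector of $A$, define

$$\nu=\mathbb E\Big[\frac{\mathbf 1_A}a-\frac{\mathbf 1_V}v;\mathcal R\Big],\qquad\Xi=v\|\nu\|_2^2,\qquad U=\mathbb E\Big[r+\frac1q;\mathcal O\Big].$$

All errors will be compared with the nonnegative *defect*

$$D=\mathbb E\Big[\frac{z^2}q+S(A);\mathcal R\Big]+\frac{\Xi+|x|}{q^2}+\kappa_{j-1}p_{\mathcal B}+\mathbb E[1-r;\mathcal L]+U.$$

Our aim is to prove $S\ge cD$. We will often use $p_{\mathcal O}\le qU$ and $\mu(V)\le C/q+U$. We will also use $\mathbb E[y^2;\mathcal R]\le CqD$, which follows from (a) for $j-1$.

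Let $\hat\chi(A)=0$ if $A\in\mathcal O$ and $r\ge\delta$, and $\hat\chi(A)=\chi(v,a)$ otherwise. Put $\hat\tau=\mathbb E\hat\chi(A)$. By (A.1),

$$\hat\chi\le C(z^2q^{-2}+q^{-6})\ \text{ on }\mathcal R,\qquad\hat\chi\le2\ \text{ on }\mathcal L,\qquad\hat\chi\le2\delta(r+1/q)\ \text{ on }\mathcal O.\tag{A.3}$$

We claim that

$$\min\{\tau(V),\kappa_j\}-o(D)\le\hat\tau\le2\delta U+o(\kappa_{j-1})+o(D).\tag{A.4}$$

The upper bound follows from (A.3). If $\Pr(r\ge\delta)\le\kappa_j\sqrt{\ln q}$, then $\hat\tau=\tau(V)$. Otherwise $U\ge\delta\kappa_j\sqrt{\ln q}$, so $\kappa_j=o(D)$, while $\hat\tau\ge-Cq^{-3}\ge-\kappa_j$. This proves the lower bound.

Finally, we record how the i.i.d. assumption enters. Let $H$ be a symmetric positive semidefinite kernel with $H\ge-M$ on $\mathcal E\times\mathcal E$, where $\mathcal E\subseteq\mathcal R$ and $M\ge0$. Let $0<f\le\bar f$ and $0<g\le\bar g$ on $\mathcal E$, and suppose that $\ln(g/f)$ is a $\Lambda$-Lipschitz function of $y$. Then

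$$\mathbb E[f(A)g(B)H(A,B);A,B\in\mathcal E]\ge-CM\bar f\bar g\Lambda^2qD.\tag{A.5}$$

To see this, exchange $A$ and $B$ and average. This replaces $f(A)g(B)$ by

$$\sqrt{f(A)g(A)}\sqrt{f(B)g(B)}+\tfrac12\Big(\sqrt{f(A)g(B)}-\sqrt{f(B)g(A)}\Big)^2.$$

The first term contributes a nonnegative amount, since $A$ and $B$ are i.i.d. The second lies between $0$ and $\bar f\bar g\Lambda^2(y-y_B)^2$, and (A.5) follows.

### A.3. The change in $m$

The kernel $H_1(A,B)=|A\cap B|-ab/v=a(s-r_B)$ is the inner product of the centered indicators, so it is positive semidefinite. On $\mathcal R\times\mathcal R$ it is at least $-Cn_{j-1}/q$. For $\mathcal E\subseteq\mathcal R$ put

$$Q_{\mathcal E}=\mathbb E[s-r_B;A,B\in\mathcal E].$$

Write $1/a=n_{j-1}/(6ab)+f(A)g(B)$, where $f(A)=1/a$ and $g(B)=1-n_{j-1}/(6b)\in[\frac12,1]$. The first part contributes $n_{j-1}\|\nu\|_2^2/6$ to $Q_{\mathcal R}$. Applying (A.5) to the second part, we get

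$$Q_{\mathcal R}\ge c\,\Xi/q-CD.\tag{A.6}$$

The coordinates of $\nu$ sum to zero, so $|\langle\nu,\mathbf 1_B\rangle|\le\sqrt{\Xi(1-r_B)}$. By the Cauchy–Schwarz inequality,

$$\mathbb E\big[|\langle\nu,\mathbf 1_B\rangle|;B\in\mathcal L\big]\le\sqrt{p_{\mathcal L}\,\Xi\,\mathbb E[1-r;\mathcal L]}\le q\sqrt{p_{\mathcal L}}\,D=o(D).\tag{A.7}$$

For $B\in\mathcal O$ we simply use $s-r_B\ge-r_B$. Altogether,

$$M_1:=\mathbb E[m(A)-m;\mathcal R]=\mathbb E[s-r_B;A\in\mathcal R]\ge Q_{\mathcal R}-2D\ge-CD.\tag{A.8}$$

### A.4. The change in $\tau$

Let $\lambda=q^{-6/5}$. We show that

$$M_2:=\mathbb E[\bar\tau(A)-\hat\tau;\mathcal R]\ge\kappa_{j-1}p_{\mathcal B}-\frac{q\lambda}{q-1}Q_{\mathcal R}-4\delta U-o(D).\tag{A.9}$$

If $A$ is bad, then either $\bar\tau(A)=\kappa_{j-1}$, or $z^2/q\ge q^{-3/2}$ and $\bar\tau(A)\ge-Cq^{-2}$. In both cases $\bar\tau(A)\ge\kappa_{j-1}-o(z^2/q)$. By (A.4), the bad sets contribute at least $\kappa_{j-1}p_{\mathcal B}-2\delta U-o(D)$ to $M_2$.

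The good sets contribute $\mathbb E[\Delta;A\in\mathcal G]$, where $\Delta=\chi(a,|A\cap B|)-\hat\chi(B)$. We split this according to the class of $B$.

*$B$ is bad or other.* By (A.1), $\chi(a,|A\cap B|)\ge-Cq^{-j}$. With (A.3), the contribution is at least $-2\delta U-o(D)$.

*$B$ is large.* Choose $k_0=C/q$ with $k_0\ge1/(a-1)$ on $\mathcal R$. By (1) and convexity of the square,

$$\frac{q-1}q\Delta\ge\Big(2\Big(r_B-\frac1q\Big)+k_0\Big)(s-r_B)-k_0(1-r_B).$$

The coefficient of $s-r_B$ lies in $[0,3]$ and does not depend on $A$. For fixed $B$ we have $\mathbb E[s-r_B;A\in\mathcal G]\ge\langle\nu,\mathbf 1_B\rangle-p_{\mathcal B}$. By (A.7) and $p_{\mathcal L}p_{\mathcal B}=o(D)$, the contribution is at least $-o(D)$.

*$B$ is good.* On ordered pairs $(k,l)$ of distinct points of $V$, define

$$F_B(k,l)=\mathbf 1_B(k)\mathbf 1_B(l)-\frac{b(b-1)}{v(v-1)}-\frac{b-1}{v-2}\big(\mathbf 1_B(k)+\mathbf 1_B(l)-2r_B\big).$$

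All row and column sums of $F_B$ vanish. Hence the positive semidefinite kernel $H_2(A,B)=\langle F_A,F_B\rangle$ equals the sum of $F_B$ over the pairs in $A$:

$$\frac{H_2}{a(a-1)}=s^2-\frac{s(1-s)}{a-1}-\frac{b(b-1)}{v(v-1)}-\frac{2(b-1)}{v-2}(s-r_B).$$

On $\mathcal R\times\mathcal R$ this is at least $s^2-Cs/q-Cq^{-2}\ge-Cq^{-2}$. Comparison with (1) gives

$$\frac{q-1}q\Delta=\frac{H_2}{a(a-1)}+g(B)\frac{H_1}a-\lambda(s-r_B),\qquad g(B)=\lambda+2\Big(\frac{b-1}{v-2}-\frac1q\Big).$$

We bound the three terms in turn.

- By (A.5), the first contributes at least $-CD/q$.
- On $\mathcal G$ we have $g=\lambda+O(q^{-5/4})\in[\lambda/2,2\lambda]$. So (A.5) applies to the second with $M\bar f=O(1/q)$ and $\Lambda=O(1/(q\lambda))$. It contributes at least $-Cq^{-4/5}D$.
- The third contributes $-\lambda Q_{\mathcal G}$. Since $s-r_B\ge-C/q$ on $\mathcal R\times\mathcal R$, we have $Q_{\mathcal G}\le Q_{\mathcal R}+Cp_{\mathcal B}/q$. Moreover, $\lambda p_{\mathcal B}/q=o(D)$.

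This proves (A.9).

Now combine (A.8) and (A.9) with weights $\beta'$ and $\gamma'$. As $\lambda=o(1/q)$, the resulting coefficient of $Q_{\mathcal R}$ lies in $[1/(4Tq),2/q]$. By (A.6),

$$\beta'M_1+\gamma'M_2\ge\frac{c\,\Xi}{q^2}+\frac12\kappa_{j-1}p_{\mathcal B}-4T\delta U-o(D).\tag{A.10}$$

### A.5. Removing experts

Let $V'\subseteq V$, $Y=V\setminus V'$ and $\xi=|Y|/v$. We prove by induction on $i$ that

$$G_i(V')\ge i\mu(V)-C(\xi/q+q^{3/2}D),\qquad0\le i<j.\tag{A.11}$$

The case $i=0$ is trivial. For $i\ge1$, first note that

$$\Theta:=\mathbb E\Big[\frac{|Y\cap A|}a;\mathcal R\Big]\le\xi+\langle\nu,\mathbf 1_Y\rangle\le\xi+\sqrt{\xi\,\Xi}\le2\xi+q^2D.$$

It follows that

$$\mu(V')\ge\mu(V)-\frac{\mathbb E|Y\cap A|}v\ge\mu(V)-\frac{C\Theta}q-p_{\mathcal L}\xi-U.$$

Next we bound $\mathbb E\,G_{i-1}(V'\cap A)$ class by class.

- On $\mathcal R$, part (b) for $j-1$ and (A.8) give at least $(i-1)p_{\mathcal R}\mu(V)-C(\Theta/q+q^{3/2}D)$.
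- On $\mathcal L$, the set $V'\cap A$ misses at most a fraction $\xi+1-r$ of $V$. So (A.11) for $i-1$ gives at least $(i-1)p_{\mathcal L}\mu(V)-C(\xi/q+q^{3/2}D)$.
- On $\mathcal O$, we get at least $0\ge(i-1)p_{\mathcal O}\mu(V)-CU$.

Adding these bounds proves (A.11).

### A.6. Completing the induction

We insert $W_j(V)=\frac1q+m+\mathbb EW_{j-1}(A)$ into (3). On $\mathcal R$, by definition,

$$W_{j-1}(A)-\frac{j-1}q=\beta'm(A)+\gamma'\bar\tau(A)-\frac{\sigma y}q+S(A).$$

On $\mathcal L$ we use $W_{j-1}\ge G_{j-1}$ and (A.11) with $V'=A$. Since $p_{\mathcal L}q^{3/2}\to0$,

$$\mathbb E\Big[W_{j-1}(A)-\frac{j-1}q;\mathcal L\Big]\ge(j-1)p_{\mathcal L}m-o(D).$$

By (A.4), we may replace $\min\{\tau(V),\kappa_j\}$ in (3) by $\hat\tau$ at a cost of $o(D)$. After we separate $\beta'M_1+\gamma'M_2$, the terms containing $m$ and $\hat\tau$ add up to

$$\hat\sigma(m-\hat\tau)-p_{\mathcal O}(\beta'm+\gamma'\hat\tau),$$

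where

$$\hat\sigma=1+\beta'-\beta+p_{\mathcal L}\gamma'=\sigma-\frac{\eta\operatorname{sgn}x+o(1)}q.$$

By (A.4) and $m\le C/q+U$, we have $p_{\mathcal O}(\beta'm+\gamma'\hat\tau)\le2T\delta U+o(D)$. With (A.10), this yields

$$S\ge\mathbb E\Phi+\frac{c\,\Xi}{q^2}+\frac12\kappa_{j-1}p_{\mathcal B}-6T\delta U-o(D),\tag{A.12}$$

where

$$\Phi=\hat\sigma\Big(r-\frac1q-\hat\chi(A)\Big)+\frac{\sigma x}q+\begin{cases}S(A)-\sigma y/q&\text{on }\mathcal R,\\0&\text{on }\mathcal L,\\W_{j-1}(A)-(j-1)/q&\text{on }\mathcal O.\end{cases}$$

It remains to bound $\Phi$ on each class.

*Regular sets.* Here $qa/(v-1)=e^z+O(|x|q^{-2})$ and $(1-r)/(1-1/q)=1+O(|z|/q+q^{-3})$. So (2) gives

$$q\Big(r-\frac1q-\hat\chi(A)\Big)=e^z-1+O\Big(\frac{z^2}q+\frac{|x|+|y|}{q^2}\Big).$$

Since $|z|\le2$, we have $e^z-1\ge z+z^2/4$. Also $-z\operatorname{sgn}x\ge|x|-|y|$. Therefore

$$\Phi\ge S(A)+\frac{z^2}{5q}+\frac{(\eta-o(1))|x|-(\eta+o(1))|y|}{q^2}\ge\frac{S(A)}3+\frac{z^2}{5q}+\frac{\eta|x|}{2q^2}.$$

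The last step uses $S(A)\ge2\eta|y|/q^2$, which follows from (a) for $j-1$.

*Large sets.* By (2), $r-1/q-\hat\chi(A)\ge\delta(1-r)/2$. Since $p_{\mathcal L}|x|/q=o(D)$,

$$\mathbb E[\Phi;\mathcal L]\ge\frac\delta3\,\mathbb E[1-r;\mathcal L]-o(D).$$

*Other sets.* By (A.3), and since $\sigma$ and $\hat\sigma$ are $1+O(1/q)$,

$$q\Phi\ge\big[qr+qW_{j-1}(A)+x-j\big]-3\delta(1+qr).$$

The bracket is at least $c_0(1+qr)$. This is clear if $W_{j-1}(A)\ge1$, which covers $A=\emptyset$. Otherwise Lemma 4 gives $qW_{j-1}(A)\ge(1-1/q)(j-1)e^{-y/(j-1)}$. As $(1-1/q)e^z\le qr\le e^z$ and $|y|>1$, the claim follows from (A.2). Hence $\mathbb E[\Phi;\mathcal O]\ge(c_0-3\delta)U$.

Substitute these bounds into (A.12). The coefficient of $U$ is $c_0-3\delta-6T\delta\ge c_0/2$. Since $p_{\mathcal L}\le1/2$, we also have $|x|/q^2\le2(p_{\mathcal R}|x|/q^2+U)$. Thus every term of $D$ is controlled, and $S\ge cD-o(D)$. For large $q$, after decreasing $c$, we obtain

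$$S\ge cD.$$

We can now read off the lemma. On $\mathcal R$ we have $x^2\le2y^2+2z^2$, and $x^2\le1$ always. So $x^2/q\le2(p_{\mathcal R}+p_{\mathcal O})x^2/q\le CD$. This gives (a), with a suitable $\epsilon_j\le\eta$. Part (b) follows from (A.11).

Finally, suppose $\theta=0$ and $S=0$. Then $D=0$, so $x=0$, $\theta'=0$ and $p_{\mathcal O}=0$. Almost surely, a large set equals $V$, while a regular set has $y=z=0$ and $S(A)=0$. Moreover, $p_{\mathcal R}=1-p_{\mathcal L}>0$ and $\nu=0$. These are the assertions of (c). □
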